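\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\cX{\mathcal X}
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\bz{{\mathbf z}}
\def\px{\rho_X}
\def\calH{\mathcal H}
\def\calR{{\mathscr R}}
\def\calS{\mathcal S}
\def\calA{\mathcal A}
\def\calN{\mathcal N}

\title{A Short Proof of Consistency for an Empirical\\ Minimum Error Entropy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fan, Hu, Wu and Zhou on the error entropy consistency of the empirical minimum error entropy (MEE) algorithm for regression. The algorithm maximizes the $L^2$ norm of a kernel density estimator, which is an average of independent random functions. Working with this norm instead of its square removes the double sum from the analysis. The theorem then follows from the triangle inequality, Young's inequality and one chaining estimate, which we prove in full. Under the same assumptions the argument gives more: the bandwidth condition $nh^4\to\infty$ is relaxed to $nh^3\to\infty$, and the rate $n^{-1/6}$ improves to $n^{-1/5}$. Regression consistency for homoskedastic models is deduced from a variance identity in $L^2$.
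\end{abstract}

\section{Introduction}

The minimum error entropy (MEE) principle is one of the basic methods of information theoretical learning. It fits a predictor by making the distribution of its errors as concentrated as possible, with concentration measured by an entropy. It was developed by Erdogmus and Principe \cite{EP}, and the book \cite{Principe} describes its uses in signal processing and machine learning.

The learning theory of MEE began with the work of Hu, Fan, Wu and Zhou \cite{HFWZ} on large bandwidths. Regularized and distributed versions were studied in \cite{HFWZreg,GHW}. For small bandwidths, where the empirical criterion does estimate the entropy, consistency was established by Fan, Hu, Wu and Zhou \cite[Theorem 2.3]{FHWZ}. The purpose of this paper is to give a simpler proof of that theorem.

Let $\cX$ be a metric space and let $\bz=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from the distribution $\rho$ of a pair $(X,Y)\in\cX\times\RR$ satisfying
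\begin{equation}\label{model}
Y=f^*(X)+\epsilon,\qquad \bE(\epsilon|X)=0.
\end{equation}
We write $\px$ for the distribution of $X$ and $p_f$ for the density of the error $Y-f(X)$ of a measurable function $f$. The R\'enyi entropy of order $2$ of this error, and its least value, are
$$\calR(f)=-\log\int_\RR p_f(e)^2\,de,\qquad \calR^*=\inf_{f:\cX\to\RR}\calR(f).$$
Put $e_i=y_i-f(x_i)$ and let $G_h(t)=\frac1{\sqrt{2\pi}h}\exp(-\frac{t^2}{2h^2})$ be the Gaussian kernel of bandwidth $h>0$. Given a hypothesis space $\calH$ of continuous functions on $\cX$, the empirical MEE algorithm returns
\begin{equation}\label{algorithm}
f_\bz\in\arg\min_{f\in\calH}\calR_\bz(f),\qquad
\calR_\bz(f)=-\log\Big(\frac1{n^2}\sum_{i,j=1}^nG_h(e_i-e_j)\Big).
\end{equation}
As in \cite{FHWZ}, we take for granted that $f_\bz$ exists and that the random quantities below are measurable. Two notions of consistency were introduced there.

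\begin{definition}
The algorithm has \textbf{error entropy consistency} if $\calR(f_\bz)\to\calR^*$ in probability as $n\to\infty$. It has \textbf{regression consistency} if $\|f_\bz+b_\bz-f^*\|_{L^2_{\px}}\to0$ in probability for suitable constants $b_\bz$.
\end{definition}

The proof in \cite{FHWZ}, which is the only one we know, shows that the double sum in \eqref{algorithm} converges to $\int p_f^2$ uniformly on $\calH$. The random part is split into three terms. Two of them are treated by symmetrization, the contraction principle and the entropy integral, and McDiarmid's inequality then supplies the confidence bound. The smoothing bias is also estimated uniformly on $\calH$. General methods for U-statistics, such as averaging over permutations \cite{CLV} or nonlinear symmetrization \cite{MP}, offer other ways to handle the dependence in the double sum.

Our proof rests on two observations. (i) The square root of the double sum is the norm of an average of $n$ \emph{independent} elements of $L^2(\RR)$, so there is no dependence to handle. (ii) Smoothing cannot increase an $L^2$ norm. Hence the bias at $f_\bz$ has a favorable sign, and the bias needs to be estimated at one fixed function only. Together they reduce the theorem to the single line \eqref{chain} below. We need no splitting of the sample error, no contraction principle and no McDiarmid inequality. Beyond elementary integration theory, the only result quoted is Khintchine's inequality.

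The ingredients themselves are known. The identity behind (i) is the usual derivation of the information potential \cite{Principe}. Representing a sample by a mean in a Hilbert space is the idea of kernel mean embeddings \cite{Gretton}. Symmetrization and chaining are classical \cite{Dudley,LT}, and Lemma \ref{lem:density} repeats a short argument from \cite[Lemmas 3.1 and 3.2]{FHWZ}. Our contribution is to carry out the error decomposition for MEE at the level of norms.

\section{Main results}

The following assumptions are those of \cite{FHWZ}. They are in force throughout.

\begin{definition}
The model \eqref{model} is \textbf{MEE admissible} if
\begin{enumerate}
\item[(i)] the noise has conditional densities $p_{\epsilon|X}(\cdot|x)$, all bounded by a constant $M_p$;
\item[(ii)] $|f^*|\le M$ for a constant $M>0$;
\item[(iii)] $\calR(f^*_\calR)=\calR^*$ for some measurable function $f^*_\calR$.
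\end{enumerate}
\end{definition}

The empirical covering number $\calN_2(\calH,\varepsilon)$ is the least $N$ such that, for all $m$ and all $x_1,\dots,x_m\in\cX$, the set $\{(f(x_i))_{i=1}^m:f\in\calH\}$ is covered by $N$ balls of radius $\varepsilon$ for the metric $(\frac1m\sum_i|a_i-b_i|^2)^{1/2}$ on $\RR^m$.

\begin{definition}
The hypothesis space $\calH$ is \textbf{MEE admissible} if
\begin{enumerate}
\item[(i)] $|f|\le M$ for every $f\in\calH$;
\item[(ii)] there are $c>0$ and $0<s<2$ with $\log\calN_2(\calH,\varepsilon)\le c\varepsilon^{-s}$ for all $\varepsilon>0$;
\item[(iii)] $\calH$ contains $f^*$ and a minimizer $f^*_\calR$.
\end{enumerate}
\end{definition}

The main result concerns error entropy consistency.

\begin{theorem}\label{thm:entropy}
If $h=h(n)$ satisfies
\begin{equation}\label{bandwidth}
\lim_{n\to\infty}h=0,\qquad\lim_{n\to\infty}nh^3=\infty,
\end{equation}
then $\calR(f_\bz)\to\calR^*$ in probability.

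Suppose that the densities $p_{\epsilon|X}(\cdot|x)$ have derivatives bounded by a constant $M'$ independent of $x$. Then there is a constant $C$ such that for all $n\ge1$, $0<h\le1$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{rate}
\calR(f_\bz)-\calR^*\le C\left(h+\sqrt{\frac{\log(2/\delta)}{nh^3}}\right).
\end{equation}
This bound is $O(\sqrt{\log(2/\delta)}\,n^{-1/6})$ for $h\sim n^{-1/6}$ and $O(\sqrt{\log(2/\delta)}\,n^{-1/5})$ for $h\sim n^{-1/5}$.
\end{theorem}

Theorem 2.3 of \cite{FHWZ} asserts consistency when $h\to0$ and $h^2\sqrt n\to\infty$, and the first of these two rates. Its bandwidth condition implies \eqref{bandwidth}, so it is contained in Theorem \ref{thm:entropy}. The better rate occurs at $h\sim n^{-1/5}$, which \cite{FHWZ} reports as the choice recommended in practice.

\begin{definition}
The model \eqref{model} is \textbf{homoskedastic} if $\epsilon$ and $X$ are independent.
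\end{definition}

For such models, the same point of view gives a short proof of \cite[Theorem 2.5]{FHWZ}, with the corresponding improvements.

\begin{theorem}\label{thm:homo}
For a homoskedastic model,
\begin{enumerate}
\item[(i)] $\calR(f^*+b)=\calR^*$ for every constant $b$;
\item[(ii)] there is a constant $C'$ such that every measurable $f$ with $|f|\le M$ satisfies
$$\|f+\bE_x(f^*-f)-f^*\|^2_{L^2_{\px}}\le C'\big(\calR(f)-\calR^*\big);$$
\item[(iii)] all conclusions of Theorem \ref{thm:entropy} hold, under the respective hypotheses, with $\|f_\bz+\bE_x(f^*-f_\bz)-f^*\|^2_{L^2_{\px}}$ in place of $\calR(f_\bz)-\calR^*$.
\end{enumerate}
\end{theorem}

The restriction $|f|\le M$ in (ii) is left out of the statement in \cite{FHWZ}, but it is used in the proof there. Some restriction is necessary. If $f=f^*+t\mathbf 1_D$ with $0<\px(D)<1$, the left side grows like $t^2$, while $p_f\ge(1-\px(D))p_{f^*}$ keeps the right side bounded.

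The paper \cite{FHWZ} also contains a heteroskedastic counterexample and results for large and fixed bandwidths, which we do not reprove.

\section{Error entropy consistency}

This section proves Theorem \ref{thm:entropy}. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(\RR)$. Conditioning on $X$ gives
\begin{equation}\label{density}
p_f(e)=\int_\cX p_{\epsilon|X}\big(e+f(x)-f^*(x)\,\big|\,x\big)\,d\px(x).
\end{equation}
Thus $p_f\le M_p$, and so $p_f\in L^2(\RR)$. To deal with the logarithm we also need a lower bound.

\begin{lemma}\label{lem:density}
There is $\beta>0$ such that $\|p_f\|\ge\beta$ for all $f\in\calH$.
\end{lemma}

\begin{proof}
Choose $A>0$ with $\bP(|Y|\le A)\ge\frac12$. Since $|f|\le M$, the Cauchy--Schwarz inequality gives $\frac12\le\int_{-A-M}^{A+M}p_f\le\sqrt{2(A+M)}\,\|p_f\|$.
\end{proof}

Let $K_h=G_{h/\sqrt2}$. This kernel is even and $K_h*K_h=G_h$, so
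\begin{equation}\label{gram}
\langle K_h(\cdot-a),K_h(\cdot-b)\rangle=G_h(a-b),\qquad a,b\in\RR.
\end{equation}
For fixed $f$, the density estimator $p_{f,\bz}=\frac1n\sum_{i=1}^nK_h(\cdot-e_i)$ has mean $K_h*p_f$. By \eqref{gram} and the definition of $\calR$,
$$\calR_\bz(f)=-2\log\|p_{f,\bz}\|,\qquad\calR(f)=-2\log\|p_f\|.$$
In particular, $f_\bz$ maximizes $\|p_{f,\bz}\|$ over $\calH$. Write $p^*=p_{f^*_\calR}$, and define the sample error and the approximation error by
$$\calS_\bz=\sup_{f\in\calH}\|p_{f,\bz}-K_h*p_f\|,\qquad\calA_h=\|p^*\|-\|K_h*p^*\|.$$

\begin{lemma}\label{lem:decomposition}
For every sample, $0\le\calR(f_\bz)-\calR^*\le\frac2\beta(\calA_h+2\calS_\bz)$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{chain}
\|p_{f_\bz}\|\ge\|K_h*p_{f_\bz}\|\ge\|p_{f_\bz,\bz}\|-\calS_\bz
\ge\|p_{f^*_\calR,\bz}\|-\calS_\bz\ge\|K_h*p^*\|-2\calS_\bz.
\end{equation}
The first step is Young's inequality, the third is the maximizing property of $f_\bz$, and the other two are the triangle inequality. Hence $0\le\|p^*\|-\|p_{f_\bz}\|\le\calA_h+2\calS_\bz$. Now apply $\log t\le t-1$ to $t=\|p^*\|/\|p_{f_\bz}\|$ and use Lemma \ref{lem:density}.
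\end{proof}

The sample error is the uniform deviation of an ordinary sample mean. The following bound is proved in the appendix.

\begin{proposition}\label{prop:sample}
There is a constant $B$, depending only on $M$, $c$ and $s$, such that for $n\ge1$, $0<h\le1$ and $0<\delta<1$, with probability at least $1-\delta$,
$$\calS_\bz\le B\sqrt{\frac{\log(2/\delta)}{nh^3}}.$$
\end{proposition}

The approximation error involves the single density $p^*$.

\begin{proposition}\label{prop:approx}
As $h\to0$, $\calA_h\to0$. Under the derivative bound of Theorem \ref{thm:entropy}, $\calA_h\le M'h/\beta$.
\end{proposition}

\begin{proof}
The kernels $K_h$ form an approximate identity, so $K_h*p^*\to p^*$ in $L^2(\RR)$. This gives the first claim. Under the derivative bound, \eqref{density} shows that $p^*$ is $M'$-Lipschitz. Then $|p^*-K_h*p^*|\le M'\int|t|K_h(t)\,dt\le M'h$ pointwise. Since $p^*$ is a probability density, the Cauchy--Schwarz inequality yields
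$$\|p^*\|\,\calA_h\le\langle p^*,p^*-K_h*p^*\rangle\le M'h.$$
Finally, $\|p^*\|\ge\beta$ by Lemma \ref{lem:density}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $h\le1$. By Lemma \ref{lem:decomposition} and Proposition \ref{prop:sample}, with probability at least $1-\delta$,
$$0\le\calR(f_\bz)-\calR^*\le\frac2\beta\left(\calA_h+2B\sqrt{\frac{\log(2/\delta)}{nh^3}}\right).$$
By Proposition \ref{prop:approx}, the right side tends to $0$ for each fixed $\delta$ under \eqref{bandwidth}, and it gives \eqref{rate} under the derivative bound. The quantity $(nh^3)^{-1/2}$ is of order $n^{-1/4}$ for $h\sim n^{-1/6}$ and of order $n^{-1/5}$ for $h\sim n^{-1/5}$. The two rates follow.
\end{proof}

\section{Regression consistency for homoskedastic models}

We now prove Theorem \ref{thm:homo}. The proof in \cite{FHWZ} compares two independent inputs by means of the Fourier transform. We make the same comparison directly in $L^2(\RR)$.

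Let $p_\epsilon$ be the density of the noise and put $\omega(t)=\|p_\epsilon(\cdot+t)-p_\epsilon\|$. Take a measurable $f$, let $g=f-f^*$, and let $X'$ be an independent copy of $X$. By \eqref{density}, the independent random functions $U=p_\epsilon(\cdot+g(X))$ and $U'=p_\epsilon(\cdot+g(X'))$ have mean $p_f$. Both have norm $\|p_\epsilon\|$, so
\begin{equation}\label{variance}
\|p_\epsilon\|^2-\|p_f\|^2=\tfrac12\,\bE\|U-U'\|^2=\tfrac12\,\bE\Big[\omega\big(g(X)-g(X')\big)^2\Big].
\end{equation}
The right side is nonnegative and vanishes when $g$ is constant. This proves (i).

The function $\omega$ is even, continuous and subadditive. It is positive away from $0$, because a probability density cannot be periodic. Hence $\kappa=\frac1{8M}\min_{[4M,8M]}\omega$ is positive. For $0<t\le4M$, choose a positive integer $m$ with $mt\in[4M,8M]$. Then $\omega(t)\ge\omega(mt)/m\ge\kappa t$.

If $|f|\le M$, then $|g(X)-g(X')|\le4M$. So (i), the inequality $-\log t\ge1-t$ and \eqref{variance} give
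$$\calR(f)-\calR^*\ge1-\frac{\|p_f\|^2}{\|p_\epsilon\|^2}
\ge\frac{\kappa^2}{2\|p_\epsilon\|^2}\,\bE\big[(g(X)-g(X'))^2\big]
=\frac{\kappa^2}{\|p_\epsilon\|^2}\,\|g-\bE_xg\|^2_{L^2_{\px}}.$$
This is (ii) with $C'=\|p_\epsilon\|^2/\kappa^2$. Taking $f=f_\bz$ and applying Theorem \ref{thm:entropy} proves (iii). \qed

\appendix
\section*{Appendix: Proof of Proposition \ref{prop:sample}}
\setcounter{section}{1}
\setcounter{equation}{0}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of all samples. Khintchine's inequality (see \cite{Haagerup}) states that $(\bE|\sum_i\sigma_ia_i|^q)^{2/q}\le q\sum_ia_i^2$ for real numbers $a_i$ and $q\ge2$. For $v_1,\dots,v_n\in L^2(\RR)$, Minkowski's integral inequality then gives
\begin{equation}\label{khintchine}
\Big(\bE\Big\|\sum_i\sigma_iv_i\Big\|^q\Big)^{2/q}
\le\int_\RR\Big(\bE\Big|\sum_i\sigma_iv_i(t)\Big|^q\Big)^{2/q}dt\le q\sum_i\|v_i\|^2.
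\end{equation}

Fix $r\ge2$ and put $Z_f=\frac1n\sum_i\sigma_iK_h(\cdot-y_i+f(x_i))$. Let $\bz'$ be an independent copy of $\bz$, and define $Z'_f$ from $\bz'$ with the same signs. Exchanging the $i$th points of $\bz$ and $\bz'$ preserves their joint distribution and changes the sign of the $i$th term of $p_{f,\bz}-p_{f,\bz'}$. By Jensen's inequality and this symmetry,
\begin{equation}\label{symmetrization}
\bE\calS_\bz^r\le\bE\sup_{f\in\calH}\|p_{f,\bz}-p_{f,\bz'}\|^r
=\bE\sup_{f\in\calH}\|Z_f-Z_f'\|^r\le2^r\,\bE\sup_{f\in\calH}\|Z_f\|^r.
\end{equation}

Now fix $\bz$ and let $d(f,g)^2=\frac1n\sum_i(f(x_i)-g(x_i))^2$. From \eqref{gram}, $h\le1$ and $1-\exp(-u)\le u$, we get $\|K_h\|^2=G_h(0)\le h^{-3}$ and
$$\|K_h(\cdot-a)-K_h(\cdot-b)\|^2=2\big(G_h(0)-G_h(a-b)\big)\le h^{-3}(a-b)^2.$$
Hence $f\mapsto Z_f$ is Lipschitz for $d$, and \eqref{khintchine} gives, for $q\ge2$,
\begin{equation}\label{increments}
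\big(\bE_\sigma\|Z_f\|^q\big)^{1/q}\le\sqrt{\frac q{nh^3}},\qquad
\big(\bE_\sigma\|Z_f-Z_g\|^q\big)^{1/q}\le\sqrt{\frac q{nh^3}}\;d(f,g).
\end{equation}

For $k\ge1$, take a minimal cover of $\calH$ by $d$-balls of radius $2^{-k}M$ and pick a member of $\calH$ in each ball. This yields a $2^{1-k}M$-net $\calH_k\subset\calH$ with $\log|\calH_k|\le c(2^k/M)^s$. The set $\calH_0=\{f^*\}$ is a $2M$-net. For $g\in\calH_k$, let $\pi_kg$ be a nearest point of $\calH_{k-1}$, so that $d(g,\pi_kg)\le2^{2-k}M$. Put
$$\Delta_k=\max_{g\in\calH_k}\|Z_g-Z_{\pi_kg}\|.$$
Then $\max_{\calH_k}\|Z_g\|\le\max_{\calH_{k-1}}\|Z_g\|+\Delta_k$. Iterating and letting $k\to\infty$, we obtain
\begin{equation}\label{chaining}
\sup_{f\in\calH}\|Z_f\|\le\|Z_{f^*}\|+\sum_{k\ge1}\Delta_k.
\end{equation}
To bound $\Delta_k$, use \eqref{increments} with $q=r+\log|\calH_k|$. Since $|\calH_k|^{1/q}\le3$,
$$\big(\bE_\sigma\Delta_k^r\big)^{1/r}\le\Big(\sum_{g\in\calH_k}\bE_\sigma\|Z_g-Z_{\pi_kg}\|^q\Big)^{1/q}
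\le12M\,2^{-k}\sqrt{\frac{r+c(2^k/M)^s}{nh^3}}.$$
These bounds do not depend on $\bz$. Adding them according to \eqref{chaining} and using \eqref{symmetrization}, we find
$$\big(\bE\calS_\bz^r\big)^{1/r}\le2B_0\sqrt{\frac r{nh^3}},\qquad
B_0=1+12M\sum_{k\ge1}2^{-k}\sqrt{1+c(2^k/M)^s}.$$
The series converges because $s<2$. Finally take $r=4\log(2/\delta)$, which exceeds $2$. By Markov's inequality,
$$\bP\left(\calS_\bz>6B_0\sqrt{\frac r{nh^3}}\right)\le3^{-r}\le\delta.$$
This proves the proposition with $B=12B_0$. \qed

\begin{thebibliography}{99}

\bibitem{CLV}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis.
Ranking and empirical minimization of U-statistics.
\emph{Ann. Statist.}, 36:844--874, 2008.

\bibitem{Dudley}
R.~M. Dudley.
The sizes of compact subsets of Hilbert space and continuity of Gaussian processes.
\emph{J. Funct. Anal.}, 1:290--330, 1967.

\bibitem{EP}
D.~Erdogmus and J.~C. Principe.
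An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems.
\emph{IEEE Trans. Signal Process.}, 50:1780--1786, 2002.

\bibitem{FHWZ}
J.~Fan, T.~Hu, Q.~Wu, and D.-X. Zhou.
Consistency analysis of an empirical minimum error entropy algorithm.
\emph{Appl. Comput. Harmon. Anal.}, 41:164--189, 2016.
Statement numbers refer to arXiv:1412.5272.

\bibitem{Gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem{GHW}
X.~Guo, T.~Hu, and Q.~Wu.
Distributed minimum error entropy algorithms.
\emph{J. Mach. Learn. Res.}, 21:1--31, 2020.

\bibitem{Haagerup}
U.~Haagerup.
The best constants in the Khintchine inequality.
\emph{Studia Math.}, 70:231--283, 1981.

\bibitem{HFWZ}
T.~Hu, J.~Fan, Q.~Wu, and D.-X. Zhou.
Learning theory approach to minimum error entropy criterion.
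\emph{J. Mach. Learn. Res.}, 14:377--397, 2013.

\bibitem{HFWZreg}
T.~Hu, J.~Fan, Q.~Wu, and D.-X. Zhou.
Regularization schemes for minimum error entropy principle.
\emph{Anal. Appl.}, 13:437--455, 2015.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MP}
A.~Maurer and M.~Pontil.
Uniform concentration and symmetrization for weak interactions.
arXiv:1902.01911, 2019.

\bibitem{Principe}
J.~C. Principe.
\emph{Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives}. Springer, 2010.

\end{thebibliography}

\end{document}
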